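# Sharp Existence Conditions for Generalized Vector Equilibria on Hadamard Manifolds with Discontinuous Ordering Cones

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the generalized vector equilibrium problem on a closed convex subset $\Omega$ of a Hadamard manifold when the ordering cone depends discontinuously on the point. The existence theorem of Batista, Bento and Ferreira does not restrict this dependence and, as stated, fails on an interval. We introduce a scale of conditions, defined by iterated upper limits of cones, whose member of order zero is their diagonal hypothesis. For compact-valued, cone-upper semicontinuous, naturally quasiconvex bifunctions into $\mathbb Y$ that satisfy a boundary condition, order $\min\{\dim\Omega,\dim\mathbb Y\}$ gives a solution. Under their stronger convexity hypothesis, order one suffices. Neither order can be lowered. For a semialgebraic family of cones in $\mathbb R^m$, the condition of order $k$ is necessary and sufficient for the solvability of all such problems of dimension at most $k$ that contain zero on the diagonal and draw their cones from the family through a continuous parameter. Finally, for single-valued $C^1$ bifunctions, pointed cones and domains with interior, we characterize the Hadamard manifolds on which the original hypotheses suffice.

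**Keywords** Vector equilibrium problem · Variable ordering structure · Hadamard manifold

**AMS subject classification** 90C33 · 49J53 · 90C29

## 1 Introduction

The generalized vector equilibrium problem (GVEP) asks for a point $x^*$ such that no value $F(x^*,y)$ of a set-valued bifunction lies in $-\operatorname{int}C(x^*)$, where $C(x)$ is an ordering cone attached to $x$. It includes vector optimization and vector variational inequalities with variable orders. In linear spaces, the cones are usually controlled by asking that $W(x)=\mathbb Y\setminus(-\operatorname{int}C(x))$ be upper semicontinuous or have closed graph; see Ansari and Yao [2] and Konnov and Yao [3].

On Hadamard manifolds, existence was studied by Colao et al. [4] in the scalar case, and by Li and Huang [5] and Batista, Bento and Ferreira [1] in the vector case. Later work enlarges the class of spaces or changes the convexity and coercivity hypotheses [6–10]. To our knowledge, none of it determines what must be required of $C$. Theorem 3.1 of [1] requires nothing of it, but that statement needs a correction (Example 3.1 below). The closed graph of $W$ is one correction. It is far from necessary.

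This paper gives three results.

- Theorem 3.1 proves existence under semicontinuity, convexity and coercivity hypotheses that, for compact-valued $F$, are weaker than those of [1]. The closed graph of $W$ is replaced by a weaker condition on finitely many iterated limits, which allows $C$ to be discontinuous everywhere. The number of iterations is optimal.
- Theorem 3.2 shows that, for semialgebraic families of cones, this condition is also necessary if all continuous parametrizations are to give solvable problems.
- Theorem 3.3 treats single-valued $C^1$ bifunctions, pointed cones and domains with interior. In this class the hypotheses of [1] suffice, with no regularity of $C$, exactly when no ball of the manifold is sliced by totally geodesic hypersurfaces in the sense defined below.

Several ingredients are borrowed. Lemma 2.1 adapts the skeleton-by-skeleton construction of Uspenskij [11]; compare Gutev [12, Theorem 3.1]. Enlarging a preference map to a better behaved one is the majorization idea used in [13]. The role of $\dim\Omega+1$ orders goes back to Greenberg's voting theorem [14]. Natural quasiconvexity is due to Tanaka [15], and boundary conditions like ours appear in Fan [16].

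Section 2 fixes notation and proves a topological lemma. Section 3 states and proves the theorems, and Sect. 4 concludes.

## 2 Notation and Basic Definitions

Throughout, $M$ is a finite-dimensional Hadamard manifold and $\Omega\subseteq M$ is nonempty, closed and convex. We write $\dim\Omega$ for the least dimension of a subspace $L\subseteq T_pM$, $p\in M$, with $\Omega\subseteq\exp_pL$. Interiors, neighborhoods and the boundary $\partial X$ of subsets of $\Omega$ are relative to $\Omega$ unless otherwise stated, but $\operatorname{int}\Omega$ is the interior in $M$.

If $X\subseteq\Omega$ is nonempty, compact and convex, the metric projection $\pi:M\to X$ is continuous. It maps $\Omega\setminus X$ into $\partial X$, because the segment from $\pi(w)$ to $w$ leaves $X$ at once.

For a finite tuple $\sigma$ of points of $\Omega$, let $|\sigma|$ be its length. Put $\Delta(\varnothing)=\varnothing$ and $\Delta(y)=\{y\}$. For $|\sigma|\ge1$, let $\Delta(\sigma,y)$ be the union of the geodesic segments joining points of $\Delta(\sigma)$ to $y$. These are the usual iterated geodesic cones [4, 9]. Each $\Delta(\sigma)$ is compact and lies in every convex set containing the entries of $\sigma$.

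The next lemma takes the place of the Knaster–Kuratowski–Mazurkiewicz (KKM) lemma. No regularity is assumed of $g$.

**Lemma 2.1** *Let $n=\dim\Omega$, let $X\subseteq\Omega$ be nonempty, compact and convex, and let $g:X\to\Omega$ satisfy $g(\partial X)\subseteq X$. For each tuple $\sigma$ with $|\sigma|\le n$, let $O(\sigma)$ be open in $X$. Assume that $O(\varnothing)=X$ and that, for $|\sigma|<n$,*
$$z\in O(\sigma)\ \Longrightarrow\ z\in O(\sigma,g(z)).\tag{1}$$
*Then there are $\sigma\in\Omega^n$ and $z\in O(\sigma)$ with $z\in\Delta(\sigma,g(z))$.*

*Proof* Suppose not, and set $O(\sigma)=X\setminus\Delta(\sigma)$ for $|\sigma|=n+1$. Then (1) also holds for $|\sigma|=n$. We construct nonempty finite sets $T_j(z)\subseteq\Omega^j$, for $z\in X$ and $0\le j\le n+1$, such that:

(a) if $\sigma\in T_j(z)$, then $z\in O(\sigma)$, and if moreover $z\in\partial X$, then all entries of $\sigma$ lie in $X$;

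(b) $T_j(z')\subseteq T_j(z)$ for all $z'$ near $z$.

Let $T_0(z)=\{\varnothing\}$. Given $T_j$, properties (1), (a) and (b) give each $x\in X$ a closed neighborhood $N_x^j$ in $X$ such that
$$N^j_x\subseteq O(\sigma,g(x))\ \ \text{for }\sigma\in T_j(x),\qquad T_j(z)\subseteq T_j(x)\ \ \text{for }z\in N^j_x,$$
and $N_x^j\cap\partial X=\varnothing$ unless $x\in\partial X$. Choose a finite set $E_j\subseteq X$ such that the interiors in $X$ of the $N_x^j$, $x\in E_j$, cover $X$. Put
$$T_{j+1}(z)=\{(\sigma,g(x)) : x\in E_j,\ z\in N_x^j,\ \sigma\in T_j(x)\}.$$
Then (a) holds by the choice of $N_x^j$, and (b) holds because these sets are closed and finite in number.

Let $A_j(z)=\bigcup_{\sigma\in T_j(z)}\Delta(\sigma)$, and let $\delta>0$ be a common Lebesgue number of the $n+1$ covers. Given $j\le n$ and a nonempty $S\subseteq X$ of diameter less than $\delta$, choose $x\in E_j$ with $S\subseteq N_x^j$. The set $\Sigma=\bigcup_{\sigma\in T_j(x)}\Delta(\sigma,g(x))$ is star-shaped about $g(x)$, hence contractible, and
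$$\bigcup_{z\in S}A_j(z)\subseteq\Sigma\subseteq\bigcap_{z\in S}A_{j+1}(z).\tag{2}$$
In particular, $A_j(z)\subseteq A_{j+1}(z)$.

Take $p$ and $L$ with $\dim L=n$ and $\Omega\subseteq\exp_pL$, and a cube $\Pi\subseteq L$ containing $\exp_p^{-1}X$. Let $r=\pi\circ\exp_p:\Pi\to X$. Triangulate $\Pi$ so that the image under $r$ of each simplex has diameter less than $\delta$.

We define a continuous map $s:\Pi\to\Omega$ over successive skeleta so that $s(\rho)\subseteq A_{j+1}(r(b))$ for every $j$-simplex $\rho$ and every $b\in\rho$. Given $\rho$, apply (2) to $S=r(\rho)$. By induction, $s$ maps the boundary of $\rho$, which is empty if $j=0$, into $\Sigma$. So it extends to a map $\rho\to\Sigma$, which has the required property. In the end, $s(b)\in A_{n+1}(r(b))$ for all $b\in\Pi$.

By Brouwer's theorem, $\exp_p^{-1}\circ\,\pi\circ s$ has a fixed point $b$. Then $z=\exp_pb$ satisfies $z=r(b)=\pi(s(b))$, and $s(b)\in\Delta(\sigma)$ for some $\sigma\in T_{n+1}(z)$. If $s(b)\notin X$, then $z\in\partial X$, and (a) gives $\Delta(\sigma)\subseteq X$, which is absurd. Hence $z=s(b)\in\Delta(\sigma)$, contradicting $z\in O(\sigma)$. □

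## 3 Generalized Vector Equilibrium Problem

Let $\mathbb Y$ be a real Hausdorff topological vector space. Let $C:\Omega\rightrightarrows\mathbb Y$ have closed convex cones with nonempty interior as values, and let $F:\Omega\times\Omega\rightrightarrows\mathbb Y$ have nonempty values. The GVEP is:
$$\text{Find }x^*\in\Omega:\qquad F(x^*,y)\not\subseteq-\operatorname{int}C(x^*)\quad\forall\,y\in\Omega.\tag{3}$$
Its solution set is denoted by $S^*$. The hypotheses of [1, Theorem 3.1] are the following, for all $x,y\in\Omega$.

- **h1.** $F(x,x)\not\subseteq-\operatorname{int}C(x)$.
- **h2.** $F(\cdot,y)$ is upper semicontinuous.
- **h3.** For each geodesic $\gamma:[0,1]\to\Omega$ and $t\in[0,1]$, there is $i\in\{0,1\}$ with $F(x,\gamma(t))\subseteq F(x,\gamma(i))-C(x)$.
- **h4.** There are a compact $D\subseteq\Omega$ and $y_0\in\Omega$ such that $F(z,y_0)\subseteq-\operatorname{int}C(z)$ for all $z\in\Omega\setminus D$.

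An *envelope* of $C$ is a mapping $K:\Omega\rightrightarrows\mathbb Y$ whose values are cones containing $0$, not necessarily convex or closed, with $K(x)+C(x)\subseteq K(x)$. Thus $C$ is an envelope, and so is $W$ if $C(x)\ne\mathbb Y$ for all $x$. If $K(x)$ meets $-\operatorname{int}C(x)$, it contains a neighborhood of $0$. Therefore
$$K(x)\ne\mathbb Y\iff K(x)\cap(-\operatorname{int}C(x))=\varnothing.\tag{4}$$
Let $\overline K$ be the mapping whose graph is the closure of the graph of $K$, and define
$$K_0=K,\qquad K_{j+1}(x)=C(x)+\overline{K_j}(x).\tag{5}$$
The $K_j$ form an increasing sequence of envelopes. Our hypotheses are the following.

- **H1($k$).** There is an envelope $K$ with $F(x,x)\cap K(x)\neq\varnothing$ and $K_k(x)\ne\mathbb Y$ for all $x\in\Omega$.
- **H2.** Each $F(x,y)$ is compact, and for each open $V\supseteq F(x,y)$ we have $F(z,y)\subseteq V-C(z)$ for all $z$ near $x$.
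- **H3.** For each $x\in\Omega$, geodesic $\gamma:[0,1]\to\Omega$ and $t\in[0,1]$,
$$F(x,\gamma(t))\subseteq\bigcup_{\lambda\in[0,1]}\big[(1-\lambda)F(x,\gamma(0))+\lambda F(x,\gamma(1))\big]-C(x).$$
- **H4.** There is a nonempty compact convex $X\subseteq\Omega$ such that each $x\in\partial X$ admits $y\in X$ with $F(x,y)\subseteq-\operatorname{int}C(x)$.

By (4), H1(0) is equivalent to h1; take $K=W$. For compact values, h2 implies H2. Clearly h3 implies H3, and H3 also holds for $C(x)$-convex mappings, which h3 need not allow. Finally, h4 implies H4: intersect $\Omega$ with a large closed ball centered at $y_0$.

**Theorem 3.1** *Assume H2, H3 and H4. Assume also one of the following:*

*(i) H1($k$) holds for $k=\min\{\dim\Omega,\dim\mathbb Y\}$;*

*(ii) h3 holds, and H1($k$) holds for $k=1$.*

*Then problem (3) has a solution in $X$. If moreover h4 holds, then $S^*\subseteq D$, and $S^*$ is compact whenever $W$ has closed graph.*

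**Remark 3.1** If h1 holds and $W$ has closed graph, then $W_j=W$ for all $j$, so H1($k$) holds for every $k$. Thus Theorem 3.1 contains the theorem of [1] with the customary correction.

The proof in [1] needs the sets $P^{-1}(y)$ to be open, where $P(x)=\{y:F(x,y)\subseteq-\operatorname{int}C(x)\}$. However, h2 only gives $F(z,y)\subseteq-\operatorname{int}C(x)$ for $z$ near $x\in P^{-1}(y)$, with $C(x)$ in place of $C(z)$. Whenever these sets are open, for instance when $C$ is constant, the conclusion of [1] follows from Theorem 3.1 even for noncompact values. Apply it with the cone $\mathbb R_+$ to the function equal to $-1$ if $y\in P(x)$ and to $0$ otherwise.

**Remark 3.2** Suppose that $F(x,x)\cap C(x)\ne\varnothing$ for all $x$, so that we may take $K=C$. The condition of order one is then
$$\overline C(x)\cap(-\operatorname{int}C(x))=\varnothing.$$
It says that no limit of nearby cones reverses a strict comparison made at $x$.

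For general $k$, it is enough that each $x$ have an open neighborhood $U$ in which no sum of $k+1$ cones $C(z)$ equals $\mathbb Y$. Indeed, let $S_j$ be the union of all sums of $j$ cones $C(z)$, $z\in U$, with $S_0=\{0\}$. By induction, $C_j(z)\subseteq C(z)+\operatorname{cl}S_j$ on $U$. If $C_k(x)=\mathbb Y$, then $\operatorname{cl}S_k$, and hence $S_k$, meets $-\operatorname{int}C(x)$. So some sum of $k+1$ cones equals $\mathbb Y$.

**Example 3.1** *The orders in Theorem 3.1 cannot be lowered.* Let $k\ge1$, let $\Omega\subset\mathbb R^k=\mathbb Y$ be a simplex with vertices $p_0,\dots,p_k$, and let $F(x,y)=y-x$. Put $v_i=p_i-p_{i+1}$, with indices modulo $k+1$. Any $k$ of these vectors are independent, so there are linear forms $\xi_i$ with $\xi_i(v_j)=1$ for $j\ne i$. Let
$$\Lambda_j=\{u:\xi_i(u)\ge0\ \text{ for all } i\ne j\}.$$
For each $x$, choose $j$ such that the barycentric coordinate $\lambda_j(x)$ is positive, and set $C(x)=\Lambda_j$.

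Any $k$ of the cones lie in a common half-space, so H1($k-1$) holds by Remark 3.2. H2–H4 hold as well, with $X=\Omega$. Yet $y=x-\lambda_j(x)v_j\in\Omega$ satisfies $F(x,y)\in-\operatorname{int}C(x)$, so $S^*=\varnothing$. Multiplying $\Omega$ by a cube, or $\mathbb Y$ and the cones by a vector space, gives every pair of dimensions with minimum $k$.

For $k=1$, all of h1–h4 hold. This is a counterexample to [1, Theorem 3.1] as stated.

**Example 3.2** *Order $n=\dim M$ is needed on every Hadamard manifold.* We adapt the simplex example of voting theory [14]. Choose unit vectors $v_0,\dots,v_n\in T_pM$ with $\langle v_i,v_j\rangle=-1/n$ for $i\neq j$. Let $p_j=\exp_p(\varepsilon v_j)$, and let $B_i$ be the closed ball with center $\exp_p(-\varepsilon nv_i)$ and radius $\varepsilon\sqrt{n^2-1/2}$.

Since $|v_j+nv_i|^2=n^2-1$, we have $p_j\in B_i$ for $j\ne i$ when $\varepsilon$ is small. The balls have no common point, because $\exp_p$ does not decrease distances and the average of $|u+\varepsilon nv_i|^2$ over $i$ is at least $\varepsilon^2n^2$.

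On $\Omega=M$, let $F(x,y)=\big(d(y,p_j)-d(x,p_j)\big)_{j=0}^n$. For each $x$, choose $i$ with $x\notin B_i$ and set $C(x)=\{u\in\mathbb R^{n+1}:u_j\ge0\text{ for }j\ne i\}$. The projection $y$ of $x$ onto $B_i$ satisfies $F(x,y)\in-\operatorname{int}C(x)$. So $S^*=\varnothing$, although H1($n-1$) and H2–H4 hold, with $X$ a ball containing all the $B_i$.

**Example 3.3** Let $\mathbb Y$ be a Hilbert space, let $0\in F(x,x)$, and let $C(x)$ be the circular cone with unit axis $e(x)$ and half-angle $\theta(x)\in(0,\pi/2]$. By Remark 3.2, H1(1) holds if
$$\limsup_{z\to x}\big[\theta(z)+\angle(e(z),e(x))\big]\le\pi-\theta(x)\qquad\forall\,x\in\Omega.$$
Thus for $\theta\equiv\pi/4$, the axis may jump by a right angle at every point.

With such freedom, $S^*$ need not be closed. On $[0,1]$, take $F(x,y)=(y-x,0)$, with $C(x)=\mathbb R^2_+$ on an arbitrary set $S$ and $C(x)=\mathbb R_+\times\mathbb R$ elsewhere. Theorem 3.1 applies, and $S^*=S\cup\{0\}$. Hence the theorem covers problems outside the hypotheses of every result that assumes closed or transfer-closed KKM sets for (3), since those hypotheses make $S^*$ closed.

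The next result shows that (5) describes the exact obstruction. Let $Z\subseteq\mathbb R^N$ be semialgebraic. Let $\Gamma:Z\rightrightarrows\mathbb R^m$ have a semialgebraic graph, with closed convex cones with nonempty interior as values. Define $\Gamma_j$ by (5), with $K=C=\Gamma$ and with $Z$ in place of $\Omega$.

**Theorem 3.2** *For $k\ge1$, the following are equivalent.*

*(i) $\Gamma_k(z)\ne\mathbb R^m$ for all $z\in Z$.*

*(ii) Problem (3) is solvable whenever $\dim\Omega\le k$ (in any Hadamard manifold), $C=\Gamma\circ\varphi$ with $\varphi:\Omega\to Z$ continuous, and $F$ satisfies H2–H4 and $0\in F(x,x)$ for all $x$.*

*(iii) Problem (3) is solvable whenever $\Omega=[0,1]^k$, $C=\Gamma\circ\varphi$ and $F(x,y)=A(x)(y-x)$, with $\varphi:\Omega\to Z$ and $A:\Omega\to\mathbb R^{m\times k}$ continuous.*

*Moreover, (i) holds for $k=1$ if and only if the problems in (ii) that satisfy h3 are solvable without any bound on $\dim\Omega$.*

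Under h3, the geometry of $M$ can remove the obstruction. Call $M$ *sliceable* if some open ball carries a $C^1$ function without critical points that is both quasiconvex and quasiconcave. The level sets of such a function are convex hypersurfaces, hence totally geodesic.

**Theorem 3.3** *For a Hadamard manifold $M$ of positive dimension, the following are equivalent.*

*(i) $M$ is not sliceable.*

*(ii) Problem (3) is solvable whenever $\operatorname{int}\Omega\ne\varnothing$, $\mathbb Y$ is normed, every $C(x)$ is pointed, and $F$ is single-valued and continuous, has a partial derivative $D_yF$ continuous on $\Omega\times\operatorname{int}\Omega$, and satisfies h1, h3 and h4.*

*When (i) holds, each problem in (ii) even has a solution with $F(x^*,y)\in F(x^*,x^*)+C(x^*)$ for all $y\in\Omega$.*

**Remark 3.3** Euclidean and real hyperbolic spaces are sliceable; in the latter, use a linear function in the Klein model. No other irreducible symmetric space of noncompact type contains a totally geodesic hypersurface [17]. So (ii) holds on complex hyperbolic spaces of complex dimension at least two, and on the positive definite $p\times p$ matrices of determinant one, $p\ge3$, with the affine-invariant metric.

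We turn to the proofs. For $\tau=(y_1,\dots,y_j)$, put
$$J(z;\tau)=\Big\{\sum_i\lambda_iu_i:\ u_i\in F(z,y_i),\ \lambda_i\ge0,\ \sum_i\lambda_i=1\Big\},\qquad J(z;\varnothing)=\varnothing.$$

**Lemma 3.1** *Assume H2, and let $K$ be an envelope.*

*(i) If $K_j(z)\neq\mathbb Y$, $J(z;\tau)\cap K_j(z)=\varnothing$ and $F(z,y)\subseteq-\operatorname{int}C(z)$, then $J(z;\tau,y)\cap K_j(z)=\varnothing$.*

*(ii) If $J(x;\tau)\cap K_{j+1}(x)=\varnothing$, then $J(z;\tau)\cap K_j(z)=\varnothing$ for all $z$ near $x$.*

*Proof* (i) By (4), $F(z,y)$ misses $K_j(z)$. Any other point of $J(z;\tau,y)$ has the form $\lambda u+(1-\lambda)w$, with $0<\lambda\le1$, $u\in J(z;\tau)$ and $w\in F(z,y)$. If it belonged to $K_j(z)$, then adding $-(1-\lambda)w\in C(z)$ and dividing by $\lambda$ would give $u\in K_j(z)$.

(ii) The compact set $\{x\}\times J(x;\tau)$ misses the closure of the graph of $K_j$. So there is an open $V\supseteq J(x;\tau)$ with $V\cap K_j(z)=\varnothing$ for $z$ near $x$. By compactness of the $F(x,y_i)$ and of the simplex of weights, there are open sets $V_i\supseteq F(x,y_i)$ such that every convex combination $\sum_i\lambda_iu_i$ with $u_i\in V_i$ lies in $V$. By H2, $J(z;\tau)\subseteq V-C(z)$ for $z$ near $x$. This set misses $K_j(z)$, because $K_j(z)+C(z)\subseteq K_j(z)$. □

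*Proof of Theorem 3.1* Let $n=\dim\Omega$. If $n=0$, the claim is H1(0), so assume $n\ge1$. Then $k\ge1$, since H1($k$) excludes $\mathbb Y=\{0\}$.

Suppose that $S^*\cap X=\varnothing$. For each $z\in X$, choose $g(z)\in\Omega$ with $F(z,g(z))\subseteq-\operatorname{int}C(z)$. By H4, we can arrange that $g(\partial X)\subseteq X$. Let $O(\sigma)$ be the interior in $X$ of the set of all $z\in X$ such that
$$J(z;\tau)\cap K_{k-|\tau|}(z)=\varnothing\quad\text{for every subtuple $\tau$ of $\sigma$ with }|\tau|\le k.\tag{6}$$
Then $O(\varnothing)=X$.

To verify (1), let $z\in O(\sigma)$. The conditions for subtuples of $\sigma$ already hold near $z$. The remaining subtuples of $(\sigma,g(z))$ have the form $(\tau,g(z))$, with $\tau$ a subtuple of $\sigma$ and $|\tau|\le k-1$. Since $K_{k-|\tau|}(z)\subseteq K_k(z)\neq\mathbb Y$, (6) and Lemma 3.1(i) show that $J(z;\tau,g(z))$ misses $K_{k-|\tau|}(z)$. By Lemma 3.1(ii), $J(z';\tau,g(z))$ misses $K_{k-|\tau|-1}(z')$ for $z'$ near $z$. There are finitely many $\tau$, so $z\in O(\sigma,g(z))$.

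Lemma 2.1 now gives $\sigma\in\Omega^n$ and $z\in O(\sigma)\cap\Delta(\sigma,g(z))$. Applying H3 along the successive segments that define $\Delta$, we get
$$F(z,z)\subseteq J(z;\sigma,g(z))-C(z).$$
Since $F(z,z)$ meets $K(z)$, so does $J(z;\sigma,g(z))$. By Lemma 3.1(i), so does $J(z;\sigma)$. We claim that $J(z;\tau)$ meets $K(z)$ for some subtuple $\tau$ of $\sigma$ with $|\tau|\le k$. This contradicts (6), as $K\subseteq K_{k-|\tau|}$.

If $k=n$, take $\tau=\sigma$.

If $k=\dim\mathbb Y$, write $\sigma=(y_1,\dots,y_n)$ and choose $u_i\in F(z,y_i)$ whose convex hull contains a point $u\in K(z)$. For a nonzero $e\in C(z)$, the ray $u+\mathbb R_+e$ stays in $K(z)$. Its last point in the polytope $\operatorname{conv}\{u_i\}$ is a boundary point, so it lies in a supporting hyperplane. By Carathéodory's theorem in this hyperplane, it is a convex combination of at most $k$ of the $u_i$.

If h3 holds, applying it along the same segments gives $F(z,z)\subseteq F(z,y)-C(z)$ for one entry $y$ of $(\sigma,g(z))$. Then $F(z,y)$ meets $K(z)$, so $y\neq g(z)$ by (4). Take $\tau=(y)$.

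This proves existence. Under h4, clearly $S^*\subseteq D$. If $W$ has closed graph, Lemma 3.1(ii) with $K=W=W_1$ and $\tau=(y)$ shows that each $P^{-1}(y)$ is open. Hence $S^*$ is closed, and therefore compact. □

*Proof of Theorem 3.2* If $C=\Gamma\circ\varphi$, continuity of $\varphi$ gives $C_j(x)\subseteq\Gamma_j(\varphi(x))$ by induction. So Theorem 3.1 shows that (i) implies (ii), and it also gives the sufficiency in the last assertion. Clearly (ii) implies (iii), with $X=\Omega$.

Suppose that $\Gamma_k(z_0)=\mathbb R^m$. We construct a problem as in (iii) that has no solution. We use three facts from [18, Chaps. 2, 3 and 6]:

- Sets defined by first-order formulas from semialgebraic data are semialgebraic.
- A semialgebraic family of nonempty sets has a semialgebraic selection.
- Finitely many semialgebraic maps on a set are continuous on the cells of some cylindrical decomposition that partitions this set.

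*Step 1: nested approximations.* Put $L_0\equiv\{0\}$ and $L_{j+1}=\overline{\Gamma_j}$, so that $\Gamma_j=\Gamma+L_j$. Each $\Gamma(z)$ is the closure of its interior. Hence the graph of $L_{j+1}$ lies in the closure of the graph of $z\mapsto\operatorname{int}\Gamma(z)+L_j(z)$.

Since $\Gamma_k(z_0)$ meets $-\operatorname{int}\Gamma(z_0)$, there are $c_0\in\operatorname{int}\Gamma(z_0)$ and $l_0\in L_k(z_0)$ with $c_0+l_0=0$. For $j=1,\dots,k$ in turn, we select semialgebraic maps $z_j,c_j,l_j$ of $(t_1,\dots,t_j)\in(0,1]^j$ such that
$$z_j\in Z,\qquad c_j\in\operatorname{int}\Gamma(z_j),\qquad l_j\in L_{k-j}(z_j),\tag{7}$$
$$|z_j-z_{j-1}|+|c_j+l_j-l_{j-1}|\le t_1\cdots t_j.\tag{8}$$
Here maps with index $j-1$ are evaluated at $(t_1,\dots,t_{j-1})$. Note that $l_k=0$.

*Step 2: continuity.* Regard all these maps as defined on $(0,1]^k$, and take a cylindrical decomposition on whose cells they are continuous. Choosing the lowest cell at each level gives a cell
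$$E=\{t:\ 0<t_j<\delta_j(t_1,\dots,t_{j-1}),\ 1\le j\le k\},$$
with continuous functions $0<\delta_j\le1$. Define $\vartheta:(0,1]^k\to E$ recursively by $\vartheta_j=\frac12t_j\,\delta_j(\vartheta_1,\dots,\vartheta_{j-1})$. The function $\vartheta_j$ is continuous, depends only on $t_1,\dots,t_j$, and satisfies $\vartheta_j\le t_j$. After composing with $\vartheta$, we may therefore assume that $z_j,c_j,l_j$ are continuous on $(0,1]^j$ and still satisfy (7) and (8).

*Step 3: the problem.* On $\Omega=[0,1]^k$, let $i(t)$ be the largest $i\in\{0,\dots,k\}$ such that $t_1,\dots,t_i>0$. The maps with index $j$ are continuous on the open set $\Omega_j=\{t:i(t)\ge j\}$. By (8), the maps $z_j-z_{j-1}$ and $c_j+l_j-l_{j-1}$, extended by zero outside $\Omega_j$, are continuous on $\Omega$. Using these extensions, set
$$\varphi=z_0+\sum_{j=1}^k(z_j-z_{j-1}),\qquad q=\sum_{j=1}^k(c_j+l_j-l_{j-1}).$$
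Then $\varphi(t)=z_{i(t)}(t)\in Z$. Also, $q=0$ where $i(t)=0$, and $q=c_0+\dots+c_k$ on $\Omega_k$.

Let $b_0=c_0-q$ and $\varepsilon_0=1$. For $1\le j<k$, let $\varepsilon_j=t_1\cdots t_j/(1+|c_j|)$ and $b_j=\varepsilon_jc_j$ on $\Omega_j$, with $b_j=0$ elsewhere. All the $b_j$ are continuous on $\Omega$. Define
$$A(t)v=-\sum_{j=0}^{k-1}v_{j+1}\,b_j(t),$$
and let $e_1,\dots,e_k$ be the standard basis.

If $i=i(t)<k$, then $t_{i+1}=0$. So $y=t+e_{i+1}\in\Omega$, and
$$A(t)(y-t)=-\varepsilon_ic_i\in-\operatorname{int}\Gamma(\varphi(t)).$$
If $i(t)=k$, then $y=t-h\sum_{j=0}^{k-1}\varepsilon_j^{-1}e_{j+1}\in\Omega$ for small $h>0$, and
$$A(t)(y-t)=h(c_0-q+c_1+\dots+c_{k-1})=-hc_k\in-\operatorname{int}\Gamma(\varphi(t)).$$
Thus no point is a solution, and (iii) implies (i).

For $k=1$, we have $A(0)=-c_0$ and $A(t)=c_1(t)$ for $t>0$. So $A(t)\in C(t)\cup(-C(t))$, and the example satisfies h3. This proves the necessity in the last assertion. □

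*Proof of Theorem 3.3* Suppose that $M$ is sliceable, with function $\ell$, and let $\Omega$ be a closed ball of positive radius inside its domain. Take $F(x,y)=\ell(y)-\ell(x)$. Set $C(x)=\mathbb R_+$ if $\ell(x)>\min_\Omega\ell$, and $C(x)=-\mathbb R_+$ otherwise. The hypotheses in (ii) hold with $D=\Omega$, and there is no solution.

Conversely, assume (i) and the hypotheses in (ii). Write $f_z=F(z,\cdot)$ and
$$Q(z)=\{y\in\Omega:f_z(y)\notin f_z(z)+C(z)\}.$$
The set $Q(z)$ is open in $\Omega$, is convex by h3, and omits $z$. By h1, $P(z)\subseteq Q(z)$. It thus suffices to find $x^*$ with $Q(x^*)=\varnothing$.

*Step 1: two consequences of h3.* Let $z\in\Omega$ and $b\in\operatorname{int}\Omega$. Applying h3 to short segments with midpoint $b$ shows that the image of $Df_z(b)$ lies in $C(z)\cup(-C(z))$. The sets $\pm C(z)\setminus\{0\}$ are disjoint and closed in $\mathbb Y\setminus\{0\}$, so they cannot cover a punctured plane. Hence
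$$\operatorname{rank}Df_z(b)\le1.\tag{9}$$
Next, for a geodesic $\gamma:[0,1]\to\Omega$ with $\gamma(0)=b$,
$$(f_z\circ\gamma)'(0)\in C(z)\setminus\{0\}\ \Longrightarrow\ f_z(\gamma(1))-f_z(b)\in C(z)\setminus\{0\}.\tag{10}$$
Indeed, for small $t>0$ we have $f_z(\gamma(t))\notin f_z(b)-C(z)$. So $f_z(\gamma(t))\in f_z(\gamma(1))-C(z)$ by h3. These two relations force $f_z(\gamma(1))\ne f_z(b)$, and letting $t\to0$ gives (10).

*Step 2: if $y\in Q(x)\cap\operatorname{int}\Omega$, then some point $w$ of the segment from $y$ to $x$ lies in $Q(z)$ for all $z$ near $x$.*

By separation, there is a continuous linear form $\xi$, nonnegative on $C(x)$, with $\xi(f_x(y))<\xi(f_x(x))$. Put
$$\psi_z=\xi\circ f_z,\qquad c_z(b)=Df_z(b)\exp_b^{-1}z.$$
The segment from $y$ to $x$ lies in $\operatorname{int}\Omega$, except possibly for $x$. By the mean value theorem, it contains a point $w\in\operatorname{int}\Omega$ with $\xi(c_x(w))>0$. By continuity, there are a neighborhood $U$ of $x$ and an open ball $B\subseteq\operatorname{int}\Omega$ about $w$ such that
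$$\xi(c_z(b))>0\qquad\text{for all } z\in U,\ b\in B.$$
For each $z\in U$, the connected set $c_z(B)$ lies either in $C(z)\setminus\{0\}$ or in $-C(z)\setminus\{0\}$.

In the first case, (10) gives $f_z(z)-f_z(w)\in C(z)\setminus\{0\}$. Since $C(z)$ is pointed, $w\in Q(z)$.

In the second case, $\psi_z$ is quasiconcave on $B$. Otherwise there would be a geodesic $\gamma$ in $B$ and $s<t$ with $(\psi_z\circ\gamma)'(s)<0<(\psi_z\circ\gamma)'(t)$. By (9), $(f_z\circ\gamma)'(s)$ is then a negative multiple of $c_z(\gamma(s))$, and $(f_z\circ\gamma)'(t)$ is a positive multiple of $c_z(\gamma(t))$. Apply (10) from $\gamma(s)$ to $\gamma(t)$ and from $\gamma(t)$ to $\gamma(s)$. Both $f_z(\gamma(t))-f_z(\gamma(s))$ and its negative then lie in $C(z)\setminus\{0\}$, which is impossible.

If the second case occurred for $z$ arbitrarily close to $x$, then $\psi_x$ would be quasiconcave on $B$, as a pointwise limit. It is also quasiconvex by h3, and it has no critical point in $B$. This contradicts (i). So the first case holds for all $z$ near $x$, which completes Step 2.

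*Step 3.* Let $X$ be the intersection of $\Omega$ with a closed ball centered at $y_0$ whose interior contains $D$. Suppose that $Q(x)\ne\varnothing$ for all $x\in X$. Since $\operatorname{int}\Omega$ is dense in $\Omega$, Step 2 provides a point $g(x)$ that lies in $Q(z)$ for all $z$ near $x$. For $x\in\partial X$ we have $y_0\in Q(x)$, so we can take $y$ close to $y_0$ and obtain $g(x)\in X$.

Let $O(\sigma)$ be the interior in $X$ of the set of $z$ for which all entries of $\sigma$ lie in $Q(z)$. Then (1) holds. Lemma 2.1 and the convexity of $Q(z)$ give a point $z$ with $z\in\Delta(\sigma,g(z))\subseteq Q(z)$, a contradiction. □

## 4 Conclusions

Under H2–H4, solvability of the GVEP does not require continuity of the ordering cone. It suffices that $\min\{\dim\Omega,\dim\mathbb Y\}$ iterated limits of an envelope stay proper, or a single limit under h3, and these numbers are optimal. For semialgebraic families of cones and all their continuous parametrizations, the condition is exact. For $C^1$ single-valued bifunctions and pointed cones on domains with interior, the hypotheses of [1] suffice precisely on manifolds that are not sliceable.

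We do not claim that H1($k$) is necessary for each individual cone mapping. Nor do we know whether the differentiability assumption in Theorem 3.3 can be removed.

## References

1. Batista, E.E.A., Bento, G.C., Ferreira, O.P.: An existence result for the generalized vector equilibrium problem on Hadamard manifolds. J. Optim. Theory Appl. **167**, 550–557 (2015)
2. Ansari, Q.H., Yao, J.C.: An existence result for the generalized vector equilibrium problem. Appl. Math. Lett. **12**(8), 53–56 (1999)
3. Konnov, I.V., Yao, J.C.: Existence of solutions for generalized vector equilibrium problems. J. Math. Anal. Appl. **233**, 328–335 (1999)
4. Colao, V., López, G., Marino, G., Martín-Márquez, V.: Equilibrium problems in Hadamard manifolds. J. Math. Anal. Appl. **388**, 61–77 (2012)
5. Li, X., Huang, N.: Generalized vector quasi-equilibrium problems on Hadamard manifolds. Optim. Lett. **9**, 155–170 (2015)
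6. Lu, H., Wang, Z.: Abstract generalized vector quasi-equilibrium problems in noncompact Hadamard manifolds. J. Inequal. Appl. (2017). doi:10.1186/s13660-017-1375-2
7. Li, C., Wang, X., López, G., Yao, J.C.: Equilibrium problems on Riemannian manifolds with applications. arXiv:1801.02752 (2018)
8. Kumam, P., Chaipunya, P.: Equilibrium problems and proximal algorithms in Hadamard spaces. arXiv:1807.10900 (2018)
9. Bento, G.C., Cruz Neto, J.X., Melo, I.D.L.: Elements of convex geometry in Hadamard manifolds with application to equilibrium problems. arXiv:2107.02223 (2021)
10. Després, L.M., Pischke, N.: On strongly quasiconvex pseudomonotone equilibrium problems in Hadamard spaces. arXiv:2606.27563 (2026)
11. Uspenskij, V.V.: A selection theorem for C-spaces. Topology Appl. **85**, 351–374 (1998)
12. Gutev, V.: Constructing selections stepwise over skeletons of nerves of covers. arXiv:1809.07745 (2018)
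13. Yannelis, N.C., Prabhakar, N.D.: Existence of maximal elements and equilibria in linear topological spaces. J. Math. Econom. **12**, 233–245 (1983)
14. Greenberg, J.: Consistent majority rules over compact sets of alternatives. Econometrica **47**, 627–636 (1979)
15. Tanaka, T.: Generalized quasiconvexities, cone saddle points, and minimax theorem for vector-valued functions. J. Optim. Theory Appl. **81**, 355–377 (1994)
16. Fan, K.: Some properties of convex sets related to fixed point theorems. Math. Ann. **266**, 519–537 (1984)
17. Iwahori, N.: On discrete reflection groups on symmetric Riemannian manifolds. In: Proc. U.S.–Japan Seminar in Differential Geometry (Kyoto, 1965), pp. 57–62. Nippon Hyoronsha, Tokyo (1966)
18. van den Dries, L.: Tame Topology and O-minimal Structures. Cambridge University Press, Cambridge (1998)
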